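\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\Rel}{\mathrm{Rel}}

\begin{document}

\title{The Computational Price of Class Imbalance in Sparse AUC Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine what class imbalance costs in sparse AUC maximization with Gaussian features. Yang, Zhou, Lei and Ying inferred from an upper bound for their stochastic hard thresholding algorithm that a smaller fraction $r$ of positive examples means slower convergence. We show that imbalance slows down every algorithm, and we find by how much. For standard Gaussian features and arbitrary labels, the least-squares AUC objective can be minimized over $k_*$-sparse vectors to error $\eps$ in time $\exp(O((1-2r)^2\log(1/r)/\eps^2))$ times a polynomial. Under Gap-ETH, this exponent is optimal up to a constant factor, jointly in $r$ and $\eps$. The problem is thus trivial for balanced classes, and has no fully polynomial approximation scheme at any other ratio. We also show that a relaxed sparsity level $O(k_*+\sqrt{k_*\log(1/r)})$ allows time polynomial in $\log(1/r)$ and $\log(1/\eps)$, and that improving its order is NP-hard.
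\end{abstract}

\section{Introduction}

The area under the ROC curve (AUC) is a standard score for a classifier when one class is rare, and its least-squares surrogate underlies many scalable methods \cite{gao,ying}. In high dimension one also wants a scorer that uses only $k_*$ of the $d$ features. For this task Yang, Zhou, Lei and Ying \cite{yang} proposed the stochastic hard thresholding algorithm \texttt{SHT-AUC}. They proved linear convergence up to a tolerance error when the iterates keep $k>(\rho^2-\rho)k_*$ entries, where $\rho$ is a restricted condition number. For Gaussian data their estimate of $\rho$ is proportional to $1/r$, where $r\le1/2$ is the fraction of positive examples. They concluded that imbalance slows convergence.

However, this conclusion rests on an upper bound for one algorithm, whose factor $1/r$ is the weight of a positive example in a minibatch. The estimate of $\rho$ also exceeds $k$ for large samples, so it cannot be inserted into the condition on $k$ as printed. Keeping only its dependence on $r$ gives $k\gtrsim k_*/r^2$. Moreover, its proof gives both classes the same law, so the labels carry no signal. It remains to ask whether imbalance costs anything to the best algorithm, once positive examples are freely available.

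Later work does not answer this question. The effect of imbalance on gradient descent is studied in \cite{francazi}, and linear AUC maximization on arbitrary data is NP-hard \cite{zhou}. For a general convex objective with condition number $\rho$, hard thresholding needs sparsity $\Theta(\rho^2k_*)$ \cite{jain,as}, and modified methods achieve $O(\rho k_*)$ \cite{liu,as}. Under a Small-Set Expansion hypothesis, no smaller power of $\rho$ is possible \cite{lin}. Sparse ridge problems of low rank have nearly tight convex relaxations \cite{askari,yi}. These results take the objective as given. Here the features are Gaussian and only the labels are free, so we must find which objectives a labeling with ratio $r$ can produce.

In this paper, we do so closely enough to obtain matching bounds. Our contributions are as follows.

$\bullet$ For standard Gaussian features, the time needed to reach error $\eps$ with $k_*$ features is
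\[
\exp\left(\Theta\left(\frac{(1-2r)^2\log(1/r)}{\eps^2}\right)\right),
\]
up to a polynomial factor. The lower bound assumes Gap-ETH. It holds whether $r$ is fixed, tends to $0$ or tends to $1/2$, and even if the algorithm knows the objective exactly.

$\bullet$ In time polynomial in $\log(1/r)$, the best relaxed sparsity level has order $k_*+\sqrt{k_*\log(1/r)}$, unless $\mathrm P=\mathrm{NP}$. Below it, one cannot tell an AUC near $1$ from an AUC near $1/2$.

$\bullet$ The worst-case condition number is $\Theta(\log(1/r))$. The general bounds \cite{liu,as} therefore give only $O(k_*\log(1/r))$ features. Hard thresholding needs $\Omega(k_*\log^2(1/r))$, even with exact gradients.

\noindent{\bf Outline of the paper}. Section II reformulates the objective and presents an algorithm. Section III states the bounds and discusses them. The results are theoretical, and their proofs are in the Supplementary Material.

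\section{Problem Formulation and Proposed Algorithm}

This section fixes the model, isolates the role of $r$ in the objective, and describes the algorithm that our main lower bound matches.

\subsection{Preliminaries}

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\one$ for the all-ones vector. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude. Scalar functions act on symmetric matrices through their eigenvalues, and $M_+$ is the positive part of $M$.

The features are $x\sim\N(0,\Sigma)$ with $I\preceq\Sigma\preceq\chi I$. The label $y\in\{\pm1\}$ depends on $x$ in an arbitrary way, and $r=\Pr(y=1)\in(0,1/2]$. A law can serve as the positive class exactly when its density $f$ with respect to $\N(0,\Sigma)$ is at most $1/r$: take $\Pr(y=1\mid x)=rf(x)$. Let $\mu$ and $C$ be the mean and covariance of the positive class, and put
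\[
\beta=1-2r,\qquad L=\log(1/r),\qquad \Lambda(r)=\beta^2L .
\]

{\bf Definition of AUC}. Let $x_+$ and $x_-$ be independent draws from the two classes. Then $\auc(w)=\Pr(w^\top x_+>w^\top x_-)$. The population form of the objective in \cite{yang} is
\[
F(w)=\E\big(1-w^\top(x_+-x_-)\big)^2\ \ge\ 1-\auc(w).
\]

{\bf Objective and Challenges}. For $\eps\in(0,1]$, we call $w$ a \emph{$(k,\eps)$-solution} if
\[
\|w\|_0\le k\quad\text{and}\quad F(w)\le\min_{\|w'\|_0\le k_*}F(w')+\eps .
\]
An algorithm receives $k_*,\eps,r,\Sigma,\mu,C$ as rational numbers. These determine $F$, so our lower bounds owe nothing to a shortage of positive examples. We write $\poly$ for a polynomial in the input length, to which $r$ and $\eps$ contribute their bit lengths. Proposition~\ref{prop:sample} treats finite samples.

\subsection{Equivalent Reformulation}

Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise. Put $C_0=\Sigma^{-1/2}C\Sigma^{-1/2}$.

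\begin{prop}\label{prop:form}
The function $G=r+(1-r)F$ satisfies
\begin{equation}\label{eq:G}
G(w)=(1-\mu^\top w)^2+w^\top Qw,\qquad Q=\Sigma+\beta C.
\end{equation}
Moreover,
\begin{equation}\label{eq:budget}
\mu^\top\Sigma^{-1}\mu+\tfrac14\tr h(C_0-I)\le 2L .
\end{equation}
\end{prop}

Inequality \eqref{eq:budget} is a standard entropy bound, in the spirit of the proof of Chang's lemma in \cite{imr}. The ratio thus enters twice. The labels can distort the covariance of the positive class within a budget of order $L$, and the objective sees the distortion with weight $\beta$. If $r=1/2$ and $\Sigma=I$, then $Q=I$, and a multiple of $\mathcal H_{k_*}(\mu)$ is an exact solution for every labeling.

Define $\Phi(v)=2\mu^\top v-v^\top Qv$ and $R(v)=(\mu^\top v)^2/v^\top Qv$, with $R(0)=0$. Optimizing over a scalar gives
\begin{equation}\label{eq:scale}
\min_s G(sv)=\frac1{1+R(v)},\qquad \max_s\Phi(sv)=R(v).
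\end{equation}
Hence it is enough to maximize $\Phi$ over sparse vectors.

\subsection{The \texttt{ERR-AUC} Algorithm}

For $P\succeq0$ and $\alpha\ge1$, let $\Rel(g,P,\alpha)$ be the convex program
\[
\max_{\substack{v\in\R^d,\ p\in[0,1]^d\\ \one^\top p\le k_*}}\ 2g^\top v-v^\top Pv-\alpha\sum_j\frac{v_j^2}{p_j},
\]
where $p_j=0$ forces $v_j=0$ and $0/0=0$. This is the perspective relaxation \cite{pilanci,askari}. We round it by the pipage method \cite{ageev}, in the form of Lemma~\ref{lem:round} below.

Algorithm~\ref{alg} (enumerate, relax, round) treats $\Sigma=I$, where $Q=(1+\beta)I+E$ with $E=\beta(C-I)$. The relaxation can fail through negative eigenvalues of $E$, or through coordinates with a large diagonal entry. By \eqref{eq:budget} both are few, so we search over them. Searching a small eigenspace is a known device \cite{vavasis,abs}, and exponents of order $1/\eps^2$ are familiar from dense problems \cite{fk}.

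\begin{algorithm}
\caption{\texttt{ERR-AUC}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $k_*,\eps,r,\mu,C$
\STATE Set $\tau=\eps/32$, $a=1+\beta$, $E=\beta(C-I)$
\STATE Find orthonormal eigenpairs $(-\lambda_i,u_i)_{i\in[m]}$ of $E$ for all eigenvalues below $-\tau$
\STATE $N=\sum_i\lambda_iu_iu_i^\top$, \ $P=E+N+\tau I$
\STATE $H=\{j:P_{jj}>2\tau\}$
\STATE $\mathcal Z=\{\sum_iz_iu_i:\ z_i\in\sqrt{\tau/(m\lambda_i)}\,\mathbb Z,\ \sum_iz_i^2\le1\}$
\FOR{$\sigma=1,2,4,\dots$ with $\sigma\le\max\{1,2\|\mu\|\}$}
\FOR{$z\in\sigma\mathcal Z$ and $H_0\subseteq H$ with $|H_0|\le k_*$}
\STATE Solve $\Rel(\mu+Nz,P,a+3\tau)$ to accuracy $\tau$, with $p_j=1$ on $H_0$ and $p_j=0$ on $H\setminus H_0$
\STATE Round to $\tilde v$ by Lemma~\ref{lem:round}, with $\alpha=a-\tau$
\ENDFOR
\ENDFOR
\STATE {\bfseries Output:} the best multiple of the $\tilde v$ with largest $\Phi$
\end{algorithmic}
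\end{algorithm}

\section{Complexity Analysis}

We now state the upper and lower bounds. The lower bound on time uses the randomized Gap Exponential Time Hypothesis \cite{dinur,mr}. We state it for bounded occurrence, which follows from the usual sparse form by the linear-size reduction of \cite{py}.

\begin{ass}[Gap-ETH]\label{ass:eth}
There are constants $c_0,\delta>0$ and an integer $\Delta$ with the following property. Consider 3-CNF formulas with $M$ clauses in which each variable occurs at most $\Delta-2$ times. No randomized algorithm with running time $O(2^{c_0M})$ distinguishes satisfiable formulas from those in which at most $(1-\delta)M$ clauses can be satisfied.
\end{ass}

\subsection{Running Time at the Desired Sparsity Level}

\begin{thm}\label{thm:up}
Let $\Sigma=I$. For every labeling, Algorithm~\ref{alg} returns a $(k_*,\eps)$-solution in time $\exp(O(\Lambda(r)/\eps^2))\cdot\poly$.
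\end{thm}

Our main result says that this exponent cannot be improved along any path in the $(r,\eps)$ plane on which it diverges and $\eps$ is small.

\begin{thm}\label{thm:low}
Under Assumption~\ref{ass:eth} there are constants $c,\eps_0>0$ such that the following holds. Let $(r_j,\eps_j)$ be rationals, computable in time polynomial in $j$, such that for all large $j$
\[
\eps_j\le\eps_0\qquad\text{and}\qquad j\le\Lambda(r_j)/\eps_j^2\le2j .
\]
Consider the problems with $\Sigma=I$, ratio $r_j$ and $d\le j$. No randomized algorithm finds a $((1+\eps_j)k_*,\eps_j)$-solution of each of them, with probability $2/3$, in time $2^{cj}\cdot\poly$. This holds even if it can draw examples from either class at unit cost.
\end{thm}

\textbf{Imbalance ratio on the running time.} For $r\le1/4$ the two theorems give the complexity $(1/r)^{\Theta(1/\eps^2)}$. So the polynomial dependence on $1/r$ in \cite{yang} is unavoidable at sparsity $k_*$, and its degree must grow as the tolerance shrinks. Near balance the exponent is $\Theta((1/2-r)^2/\eps^2)$.

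For each fixed rational $r<1/2$, time polynomial in the input length and $1/\eps$ is impossible. This consequence needs only $\mathrm P\ne\mathrm{NP}$, since the PCP theorem can replace Assumption~\ref{ass:eth} in the reduction. In particular, linear convergence with efficient iterations, $k=k_*$ and no tolerance error is possible only for balanced classes.

\subsection{The Optimal Relaxed Sparsity Level}

Following \cite{yang}, we next allow $k>k_*$. We ask how many features remove the exponential factor.

\begin{thm}\label{thm:relax}
For every labeling, a $(k,\eps)$-solution can be computed in time $\poly$, where
\[
k=\Big\lceil(2\chi-1+4\beta\chi)k_*+3\sqrt{\beta\chi k_*L}\,\Big\rceil .
\]
\end{thm}

\begin{thm}\label{thm:np}
Fix integers $D,\chi\ge1$ and a rational $\eps\in(0,1/2)$. It is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] Some $k_*$-sparse $w$ has $F(w)\le\eps$ and $\auc(w)\ge1-\eps$.
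\item[(ii)] Every $w$ with $\|w\|_0\le D\chi k_*+2^{-17}\eps\sqrt{\chi k_*L}$ has $F(w)\ge1-\eps$ and $\auc(w)\le1/2+\sqrt\eps$.
\end{enumerate}
\end{thm}

Hard thresholding itself stays far from this limit. The next example adapts the fixed-point idea of \cite{as} and needs no complexity assumption.

\begin{prop}\label{prop:ht}
Let $\Sigma=I$. The condition number of $F$ is always at most $3+4L$. If $k_*\le k<(L/128)^2k_*$ and $d\ge k+k_*+2$, then some labeling has the following properties. The condition number is at least $L/16$, and the minimizer $w_*$ of $F$ is $k_*$-sparse. There is a $k$-sparse $w_0$ with $F(w_0)\ge F(w_*)+1/2$ such that
\[
\mathcal H_k(w_0-\gamma\nabla F(w_0))=w_0\quad\text{for }0\le\gamma\le2/\rho_1^+ .
\]
Here $\rho_1^+$ is the largest diagonal entry of $\nabla^2F$.
\end{prop}

\textbf{Imbalance ratio on the relaxed sparsity level.} Every restricted smoothness constant of $F$ is at least $\rho_1^+$. Hence a guarantee of the type in \cite{yang}, with an arbitrary starting point and inverse-smoothness step, needs $k=\Omega(k_*\log^2(1/r))$ even with exact gradients. Another algorithm reaches $O(k_*+\sqrt{k_*\log(1/r)})$. Since $D$ is arbitrary in Theorem~\ref{thm:np}, no bound $O(k_*+k_*^{1-s}L^s)$ with $s<1/2$ is attainable in time $\poly$ unless $\mathrm P=\mathrm{NP}$. The hard instances have exponentially small $r$, so this limit concerns algorithms whose time is polylogarithmic in $1/r$.

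\subsection{Finite Samples}

\begin{prop}\label{prop:sample}
There is an $n_0$, polynomial in $d,\chi,L$ and $1/\eps$, for which the following hold.
\begin{enumerate}
\item[(a)] Replace $\mu$ and $C$ by the empirical mean and covariance of $n_0$ positive examples. Then Theorems~\ref{thm:up} and~\ref{thm:relax} give error $2\eps$ with probability $0.99$.
\item[(b)] Suppose $1/\eps_j$ is polynomially bounded in $j$. Then Theorem~\ref{thm:low} holds for the empirical objective of \cite{yang} on $n=\lceil2n_0/r_j\rceil$ i.i.d.\ examples, even with time $n2^{cj}\cdot\poly$.
\end{enumerate}
\end{prop}

\section{Conclusion}

In this paper, we showed that for standard Gaussian features all the computational difficulty of sparse least-squares AUC maximization comes from imbalance. Under Gap-ETH, its price is the exponent $(1-2r)^2\log(1/r)/\eps^2$. That price can be avoided with $O(k_*+\sqrt{k_*\log(1/r)})$ features, and this order is optimal unless $\mathrm P=\mathrm{NP}$. The bounds are worst-case over labelings, and we have not optimized their constants. Our algorithms serve to show that the lower bounds are tight. They do not have the cheap iterations of \texttt{SHT-AUC}.

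\clearpage
\onecolumn

\section{Supplementary Material}

We prove the results in the order in which they were stated. Eigendecompositions, square roots and Gaussian samples are computed to polynomially many bits. We suppress the resulting exponentially small errors.

\subsection{Proof of Proposition~\ref{prop:form}}

\begin{proof}
Let $S=C+\mu\mu^\top$. The two classes average to $\N(0,\Sigma)$, so the negative class has mean $-r\mu/(1-r)$ and second moment $(\Sigma-rS)/(1-r)$. Expanding the square and using independence,
\[
(1-r)F(w)=1-r-2\mu^\top w+w^\top\big(\Sigma+\beta S+2r\mu\mu^\top\big)w .
\]
Since $\beta+2r=1$, this is \eqref{eq:G}.

Let $\mathcal P$ be the law of $x_+$. Its density with respect to $\N(0,\Sigma)$ is at most $1/r$, so $C\succ0$ and $\mathrm{KL}(\mathcal P\|\N(0,\Sigma))\le L$. The logarithm of a ratio of Gaussian densities is quadratic, so it has the same mean under $\mathcal P$ and $\N(\mu,C)$. Therefore
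\[
L\ge\mathrm{KL}(\mathcal P\|\N(\mu,C))+\mathrm{KL}(\N(\mu,C)\|\N(0,\Sigma))\ge\tfrac12\big(\mu^\top\Sigma^{-1}\mu+\tr(C_0-I-\log C_0)\big).
\]
Finally, $t-\log(1+t)\ge t^2/4$ on $(-1,1]$, and its derivative is at least $1/2$ for $t\ge1$. Hence $t-\log(1+t)\ge h(t)/4$, which gives \eqref{eq:budget}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

Both upper bounds use only \eqref{eq:G} and the following weakening of \eqref{eq:budget}:
\begin{equation}\label{eq:weak}
C\succeq0,\qquad\tr h(C_0-I)\le9L .
\end{equation}
Let $v_*$ maximize $\Phi$ over $k_*$-sparse vectors, and let $R_*=\Phi(v_*)$. Optimality under scaling gives $R_*=v_*^\top Qv_*$. As $Q\succeq I$, we have $\|v_*\|^2\le R_*\le\|\mu\|^2$. By \eqref{eq:scale}, the minimum of $G$ over $k_*$-sparse vectors is $G_*=1/(1+R_*)$. Suppose that
\begin{equation}\label{eq:target}
\Phi(\tilde v)\ge R_*-\tfrac\eps4(1+R_*).
\end{equation}
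Then the best multiple of $\tilde v$ has $G\le G_*/(1-\eps/4)\le G_*+\eps/2$, so its error in $F$ is at most $\eps$. It is thus enough to prove \eqref{eq:target}.

In $\Rel(g,P,\alpha)$, points of nonnegative value satisfy $\|v\|^2\le\sum_jv_j^2/p_j\le4\|g\|^2$. The ellipsoid method \cite{gls} therefore finds a feasible point within $\xi$ of the optimum in time polynomial in the input length and $\log(1/\xi)$. The following lemma rounds such a point.

\begin{lem}\label{lem:round}
Let $P\succeq0$, $\alpha\ge0$, $g\in\R^d$ and $p\in[0,1]^d$, and let $v_j=0$ whenever $p_j=0$. In polynomial time one can find $\tilde v$ with $\|\tilde v\|_0\le\lceil\one^\top p\rceil$ and
\[
2g^\top\tilde v-\tilde v^\top P\tilde v-\alpha\|\tilde v\|^2\ \ge\ 2g^\top v-v^\top Pv-\sum_j\frac{v_j^2}{p_j}\big(\alpha+2P_{jj}(1-p_j)\big).
\]
\end{lem}

\begin{proof}
Put $b_j=v_j/p_j$, write $\circ$ for the entrywise product, and define on $[0,1]^d$
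\[
\Psi(z)=2g^\top(b\circ z)-(b\circ z)^\top P(b\circ z)-\sum_jb_j^2z_j\big(\alpha+2P_{jj}(1-z_j)\big).
\]
The right side of the claim is $\Psi(p)$. For binary $z$, the left side at $\tilde v=b\circ z$ is $\Psi(z)$. Along the direction $e_i-e_j$, the quadratic coefficient of $\Psi$ is $(b_ie_i+b_je_j)^\top P(b_ie_i+b_je_j)\ge0$. Start at $z=p$. While two coordinates $i,j$ are fractional, move along this direction to the better end of the feasible segment. This keeps $\one^\top z$, does not decrease $\Psi$, and makes a further coordinate binary. If one fractional coordinate $j$ remains, set it to the better of $0$ and $1$. This also does not decrease $\Psi$, whose quadratic coefficient along $e_j$ is $P_{jj}b_j^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
\emph{Running time.} We claim that $h(\beta t)\le4\beta^2h(t)$ for every eigenvalue $t$ of $C-I$. If $r\le1/4$, this holds because $1/2\le\beta\le1$. If $r>1/4$, then \eqref{eq:weak} gives $h(t)<13$, so $|t|<7$ and $h(\beta t)\le\beta^2t^2\le4\beta^2h(t)$. Thus
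\[
\tr h(E)\le36\Lambda(r).
\]
By construction $0\preceq P\preceq\tau I+E_+$, so $(E_+)_{jj}>\tau$ for $j\in H$. Each diagonal entry is a convex combination of eigenvalues, and Jensen's inequality gives $\sum_jh((E_+)_{jj})\le\tr h(E_+)$. Hence $|H|\le36\Lambda(r)/\tau^2$.

Since $C\succeq0$, we have $\lambda_i\le1$, and so $\sum_i\lambda_i^2\le36\Lambda(r)$. If $m=0$, then $\mathcal Z=\{0\}$. Otherwise the grid boxes centered at the points of $\mathcal Z$ have sides at most $1/\sqrt m$. They lie in the $m$-dimensional ball of radius $3/2$, whose volume is at most $(3/2)^m(2\pi e/m)^{m/2}\le(7/\sqrt m)^m$. Therefore
\[
|\mathcal Z|\le\prod_{i}7\sqrt{\lambda_i/\tau}\le\exp\Big(3\sum_i\lambda_i^2/\tau^2\Big)\le\exp\big(108\Lambda(r)/\tau^2\big).
\]
There are polynomially many scales $\sigma$, so the time bound follows.

\emph{Correctness.} Every $\tilde v$ is $k_*$-sparse by Lemma~\ref{lem:round}. Take the smallest scale $\sigma\ge\|v_*\|$. It is tried, and $\sigma^2\le1+4R_*$. Rounding each $u_i^\top v_*/\sigma$ toward zero on its grid gives $z\in\sigma\mathcal Z$ with $(v_*-z)^\top N(v_*-z)\le\tau\sigma^2$. Consider the iteration with this $z$ and $H_0=H\cap\supp(v_*)$. Put $g=\mu+Nz$. Since $Q=(a-\tau)I+P-N$, every $v$ satisfies
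\begin{equation}\label{eq:lin}
\Phi(v)=2g^\top v-v^\top Pv-(a-\tau)\|v\|^2-z^\top Nz+(v-z)^\top N(v-z).
\end{equation}
Let $\mathrm{val}$ be the optimum of the relaxation in this iteration. The vector $v_*$, with $p$ the indicator of its support, is feasible. By \eqref{eq:lin},
\[
\mathrm{val}-z^\top Nz\ge R_*-4\tau\|v_*\|^2-\tau\sigma^2\ge R_*-8\tau R_*-\tau .
\]
If $p_j>0$ in the computed solution, then $p_j=1$ or $P_{jj}\le2\tau$. In both cases $a-\tau+2P_{jj}(1-p_j)\le a+3\tau$. Lemma~\ref{lem:round}, \eqref{eq:lin} and $N\succeq0$ now give
\[
\Phi(\tilde v)\ge\mathrm{val}-\tau-z^\top Nz\ge R_*-8\tau(1+R_*),
\]
which is \eqref{eq:target}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

The main step writes a graph into the second moments of the positive class. A sign condition for each edge would cost a factor $2$ in density per edge. Instead, a group of $\ell$ edges shares one sign condition, and each of them receives a correlation of order $1/\sqrt\ell$. This is a quadratic version of the products of majorities that show Chang's lemma to be tight.

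\begin{lem}\label{lem:embed}
Let $A$ be the adjacency matrix of a graph on $[d]$ with degrees at most $\Delta$. Put $J=\lfloor\log_2(1/r)\rfloor$ and $\ell=\lceil d/J\rceil$. Suppose $\|\mu\|\le1/3$ and $0\le t\le1/(8\Delta\sqrt\ell)$. Then some labeling of $\N(0,I)$ with ratio $r$ has
\[
\E x_+=\mu,\qquad\E x_+x_+^\top=I+tA ,
\]
and both of its classes can be sampled in polynomial time.
\end{lem}

\begin{proof}
All densities are with respect to $\N(0,I)$. Let $T$ be a set of $s$ disjoint edges, $1\le s\le\ell$, and let $Z=\sum_{\{i,j\}\in T}x_ix_j$. Condition on the vector $x'\in\R^s$ formed by one endpoint of each edge. This gives
\[
\E|Z|=\sqrt{2/\pi}\,\E\|x'\|\ge\sqrt{2/\pi}\,\E\|x'\|_1/\sqrt s\ge\sqrt s/2 .
\]
Define
\[
f_T=1+\vartheta\sign Z,\qquad\vartheta=\frac{4\Delta ts}{\E|Z|}\le8\Delta t\sqrt s\le1 .
\]
Negating one endpoint of every edge reverses $Z$ and preserves every $x_i^2$. So $f_T$ is a density with values in $[0,2]$, under which $\E x_i^2=1$. It is even, so its mean is zero. If $i\ne j$ and $\{i,j\}\notin T$, negate $x_i$ together with its partner in $T$, if any. This preserves $Z$ and reverses $x_ix_j$, so $\E x_ix_j=0$ under $f_T$. If $\{i,j\}\in T$, symmetry among the edges shows that this moment is $\vartheta\E|Z|/s=4\Delta t$.

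Color the edges greedily to split the graph into $2\Delta$ matchings, some possibly empty, with adjacency matrices $A_1,\dots,A_{2\Delta}$. Split matching $i$ into at most $J$ sets of at most $\ell$ edges, and let $f_i$ be the product of their densities. The factors involve disjoint coordinates. Hence $f_i\le2^J$ is a density with mean zero and second moment $I+4\Delta tA_i$. Also let $f_0=1+\sqrt{2\pi}\,\|\mu\|\sign(\mu^\top x)$. This density has values in $[0,2]$, mean $2\mu$ and second moment $I$. The mixture
\[
f=\frac12f_0+\frac1{4\Delta}\sum_{i=1}^{2\Delta}f_i\le2^J\le1/r
\]
has the required moments.

To sample from $f$, choose a component and draw a Gaussian vector. For each factor $1+\vartheta\sign(\cdot)$ whose sign is negative, apply with probability $\vartheta$ the reflection that reverses this sign. To sample a negative example, accept a Gaussian vector with probability $1-rf(x)$. The acceptance rate is $1-r\ge1/2$.
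\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{The instance.} Take a formula with $M$ clauses as in Assumption~\ref{ass:eth}. Form the graph whose vertices are the occurrences of literals, two being adjacent if they share a clause or contradict each other. It has $d\in[M,3M]$ vertices and degrees at most $\Delta$. Its independence number is the largest number of simultaneously satisfiable clauses. Set
\[
k_*=M,\qquad K=\lceil1000/\delta\rceil,\qquad B=768K^2\Delta^2,\qquad c=\frac{c_0}{3B},\qquad\eps_0^2=\min\Big\{\frac3B,\frac c{12}\Big\}.
\]
Let $j=BM$, $(r,\eps)=(r_j,\eps_j)$ and $t=K\eps/\beta$.

We check that Lemma~\ref{lem:embed} applies. We have $d\le3j/B\le3\beta^2L/(B\eps^2)$ and $J\ge L/2$. If $d\ge J$, then $\ell\le2d/J\le12\beta^2/(B\eps^2)$. If $d<J$, then $J\ge2$, so $\beta\ge1/2$, and $\ell=1$ obeys the same bound by the choice of $\eps_0$. Hence $t^2\ell\le12K^2/B=1/(8\Delta)^2$.

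Apply the lemma with $\mu=\nu\one$, where $\nu$ is rational and $1/4\le\nu\sqrt d\le1/3$. Then $C=I+tA-\mu\mu^\top$. Put $a=1+\beta$ and $\theta=\beta t/a$, so that $K\eps/2\le\theta\le1/(8\Delta)$. By \eqref{eq:G},
\[
G(w)=1-2\mu^\top w+2r(\mu^\top w)^2+a\,w^\top(I+\theta A)w .
\]
Minimizing over multiples of $w$ gives $\min_sG(sw)=1-\varphi(Y(w))$, where $Y(0)=0$ and
\[
Y(w)=\frac{(\one^\top w)^2}{k_*\,w^\top(I+\theta A)w},\qquad\varphi(y)=\frac{\omega y}{1+2r\omega y},\qquad\omega=\frac{\nu^2k_*}a\in\Big[\frac1{96},\frac19\Big].
\]
On $[0,1]$ we have $\varphi'\ge\frac1{96}(\frac9{10})^2>\frac1{120}$.

\emph{Satisfiable formulas.} The indicator of an independent set of size $k_*$ has $Y=1$. So every $((1+\eps)k_*,\eps)$-solution has $G(w)\le1-\varphi(1)+\eps$.

\emph{Formulas far from satisfiable.} Let $w$ have support $T$ with $|T|\le(1+\eps)k_*$. Let $A_T$ be the adjacency matrix of the induced subgraph, and $e_T$ its number of edges. Deleting an endpoint of each edge leaves an independent set, so $e_T\ge|T|-(1-\delta)k_*$. The eigenvalues of $\theta A_T$ lie in $[-1/8,1/8]$, where $1/(1+x)\le1-x+2x^2$. Also $\one^\top A_T\one=2e_T$ and $\|A_T\one\|^2\le2\Delta e_T$. By Cauchy--Schwarz,
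\[
k_*Y(w)\le\one^\top(I+\theta A_T)^{-1}\one\le|T|-2\theta e_T+4\theta^2\Delta e_T\le|T|-\theta e_T .
\]
It follows that
\[
Y(w)\le(1-\theta)(1+\eps)+\theta(1-\delta)\le1+\eps-\theta\delta\le1-499\eps,
\]
and therefore
\begin{equation}\label{eq:gap}
G(w)>1-\varphi(1)+4\eps .
\end{equation}

Evaluating $G$ at the output of the algorithm thus separates the two kinds of formulas. Lemma~\ref{lem:embed} supplies any examples that it requests. The total time is $2^{cBM}M^{O(1)}=O(2^{c_0M})$, contrary to Assumption~\ref{ass:eth}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relax}}

\begin{proof}
Let $P=Q-I\succeq0$. Solve $\Rel(\mu,P,1)$ to accuracy $\eps/4$, obtaining $(v,p)$ of value at least $R_*-\eps/4$. Put
\[
\bar p_j=\min\{1,(1+2P_{jj})p_j\}.
\]
Whether or not $\bar p_j=1$, we have $(1+2P_{jj}(1-\bar p_j))/\bar p_j\le1/p_j$ for $p_j>0$. Lemma~\ref{lem:round} with $\bar p$ and $\alpha=1$ therefore gives $\Phi(\tilde v)\ge R_*-\eps/4$, which implies \eqref{eq:target}.

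It remains to bound $\one^\top\bar p$. Let $W=\Sigma^{1/2}(C_0-2I)_+\Sigma^{1/2}$, so that $C\preceq2\Sigma+W$. Since $h(t)\ge2(t-1)_+$, \eqref{eq:weak} gives $\tr W\le9\chi L/2$. Moreover,
\[
1+2P_{jj}\le2\chi-1+4\beta\chi+2\beta W_{jj}.
\]
Using $\min\{1,x+y\}\le x+\sqrt y$ for $x,y\ge0$, and then Cauchy--Schwarz,
\[
\one^\top\bar p\le(2\chi-1+4\beta\chi)k_*+\sum_j\sqrt{2\beta W_{jj}p_j}\le(2\chi-1+4\beta\chi)k_*+3\sqrt{\beta\chi k_*L}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

We need two lemmas. A Label Cover instance consists of a connected regular graph on a vertex set $\mathcal V$ and, for each edge $e=(u,v)$, maps $\pi_{eu},\pi_{ev}:[n_1]\to[n_2]$. Labels $i'$ at $u$ and $i$ at $v$ satisfy $e$ if $\pi_{eu}(i')=\pi_{ev}(i)$. The first lemma is due to \cite{grsw}, and we quote it from \cite[Theorem 2.1]{brs}.

\begin{lem}\label{lem:lc}
For all $\zeta,\xi>0$ there are integers $n_1,n_2$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies less than a $\zeta$ fraction of the edges. The instances have three further properties.
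\begin{enumerate}
\item[(a)] For every $v$ and $i\ne i'$, at most a $\xi$ fraction of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.
\item[(b)] Every fiber $\pi_{ev}^{-1}(j)$ has at most $t$ elements.
\item[(c)] Any $s$ fraction of the vertices spans at least an $s^2/2$ fraction of the edges.
\end{enumerate}
\end{lem}

The positive class below pays for every dimension, so in the negative case we must exclude supports of size proportional to $d$. The second lemma does this. Its linear constraints and its decoding step follow \cite{grsw,brs}.

\begin{lem}\label{lem:sub}
Fix integers $q\ge2$ and $K\ge1$. Given a rational subspace $U\subseteq\R^d$ with $q\mid d$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(Y)] $U$ contains a binary vector with exactly $d/q$ ones.
\item[(N)] Every $w$ with $\|w\|_0\le d/64$ and $\one^\top w=d$ has $\|w\|^2\ge Kqd$ or $\mathrm{dist}(w,U)^2\ge2^{-10}d$.
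\end{enumerate}
\end{lem}

\begin{proof}
Choose, in this order,
\[
\tau=\frac1{4q},\qquad\zeta=\frac1{64}\Big(\frac{\tau^2}{32K}\Big)^2,\qquad t=t(\zeta),\qquad b=\frac{128Kt^2}{\tau^2},\qquad\xi=\frac1{64b^2},
\]
and take an instance from Lemma~\ref{lem:lc}. Index the coordinates by $(v,z)\in\mathcal V\times[q]^{n_1}$. Let $U$ consist of the vectors $f(v,z)=q\sum_ia_{v,i}\mathbb I_{[z_i=1]}$ whose coefficients satisfy
\begin{equation}\label{eq:fiber}
\sum_{i\in\pi_{eu}^{-1}(j)}a_{u,i}=\sum_{i\in\pi_{ev}^{-1}(j)}a_{v,i}\qquad\text{for all }e=(u,v)\text{ and }j\in[n_2].
\end{equation}
A satisfying assignment $(i_v)$ gives the vector $\mathbb I_{[z_{i_v}=1]}$ in $U$, so (Y) holds.

Conversely, let $w$ violate (N), and let $f$ be its orthogonal projection onto $U$. We find an assignment that satisfies a $\zeta$ fraction of the edges. By \eqref{eq:fiber} and connectivity, $s=\sum_ia_{v,i}$ does not depend on $v$. It is the average entry of $f$, so $|s-1|\le\|f-w\|/\sqrt d<1/32$. For uniform $z$, the variance of $f(v,z)$ is $(q-1)\|a_v\|^2$. Since $\|f\|^2\le\|w\|^2<Kqd$, the average of $\|a_v\|^2$ is at most $2K$.

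Call $v$ flat if $\|a_v\|_\infty\le\tau$. For such $v$, the variable $Z=f(v,z)-s$ is a sum of independent centered terms bounded by $1/4$. Let $\sigma^2$ be its variance. If $\sigma\le1/4$, Chebyshev's inequality gives $\Pr(Z\ge-1/2)\ge3/4$. Otherwise $\E Z^4\le3\sigma^4+\sigma^2/16\le4\sigma^4$. H\"older's inequality then gives $\E|Z|\ge\sigma/2$, so $\E Z_+\ge\sigma/4$, and $\Pr(Z>0)\ge1/16$ by Cauchy--Schwarz. In both cases $\Pr(f(v,z)\ge1/4)\ge1/16$.

If at least half of the vertices were flat, then $f\ge1/4$ on at least $d/32$ coordinates. At least $d/64$ of these lie outside $\supp(w)$, which contradicts $\|f-w\|^2<2^{-10}d$. By Markov's inequality, at least a quarter of the vertices are therefore not flat and have $\|a_v\|^2\le8K$. Call them good.

For good $v$, the set $B_v=\{i:|a_{v,i}|>\tau/(4t)\}$ has at most $b$ elements. By (a), $\pi_{ev}$ fails to be injective on $B_v$ for at most a $\xi b^2/2=1/128$ fraction of the edges at $v$. By (c), at least a $1/32-1/64=1/64$ fraction of the edges $e=(u,v)$ have both ends good and both maps injective on these sets.

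Take such an edge, and an $i$ with $|a_{v,i}|>\tau$. By (b) and injectivity, both sides of \eqref{eq:fiber} at $j=\pi_{ev}(i)$ have magnitude at least $3\tau/4$. The fiber at $u$ contains at most one element of $B_u$, and its elements outside $B_u$ contribute at most $\tau/4$. So it contains an $i'$ with $|a_{u,i'}|\ge\tau/2$. Now give each good $v$ an independent uniform label from $\{i:|a_{v,i}|\ge\tau/2\}$, a set of size at most $32K/\tau^2$. The expected fraction of satisfied edges is at least $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Apply Lemma~\ref{lem:sub} with $q=128D\chi$ and $K=\lceil8/\eps^2\rceil\le9/\eps^2$. Let $\Pi$ be the orthogonal projector onto $U^\perp$. Choose an integer $\lambda$ with $2^{11}Kq<\lambda^2\le2^{12}Kq$, and a rational $\nu$ with $2q/\eps\le\nu^2d\le4q/\eps$. Set
\[
k_*=d/q,\qquad\mu=\nu\one,\qquad\Sigma=I+(\chi-1)\Pi,\qquad C=I+(\lambda^2-1)\Pi,\qquad\log_2(1/r)=2^{15}Kqd/\chi .
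\]
This input has polynomial length.

Let $x_+=\mu+C^{1/2}u$, with $u$ uniform on $[-\sqrt3,\sqrt3]^d$. It has mean $\mu$ and covariance $C$. Since $C\succeq\Sigma$ and $2\sqrt3>\sqrt{2\pi}$, the logarithm of its density with respect to $\N(0,\Sigma)$ is at most
\[
\tfrac12x_+^\top\Sigma^{-1}x_+\le\|\mu\|^2+3d\lambda^2/\chi\le2^{14}Kqd/\chi\le L .
\]
Here we used $\|\mu\|^2\le Kq$ and $d\ge\chi$. So $x_+$ is a valid positive class.

In case (Y), the binary vector has $w^\top Qw\le2d/q$, and so $R(w)\ge\nu^2d/(2q)\ge1/\eps$. Its best multiple has $F\le G\le\eps$. This is (i).

In case (N), note that $D\chi k_*=d/128$ and $\sqrt{\chi k_*L}\le d\sqrt{2^{15}K}\le2^{10}d/\eps$. Hence every $w$ in (ii) has $\|w\|_0\le d/64$. If $\one^\top w=0$, then $R(w)=0$. Otherwise rescale so that $\one^\top w=d$, which does not change $R$. As $\beta\ge1/2$,
\[
w^\top Qw\ge\|w\|^2+2^{10}Kq\|\Pi w\|^2\ge Kqd .
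\]
Thus $R(w)\le\nu^2d/(Kq)\le\eps/2$ for every $w$ in (ii). By \eqref{eq:scale}, $1-F(w)=(1-G(w))/(1-r)\le2R(w)\le\eps$.

For the AUC, let $w\ne0$. The law of $x_-$ is within total variation $r$ of that of an independent $x\sim\N(0,\Sigma)$. The variable $w^\top(x_+-\mu-x)$ is symmetric and log-concave, with variance at least $w^\top Qw$. A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$ \cite[Lemma 5.5]{lv}. Therefore $\auc(w)\le1/2+\sqrt{R(w)}+r\le1/2+\sqrt\eps$, because $r\le1/K\le\eps^2/8$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ht}}

\begin{proof}
We may work with $G$, since rescaling the objective rescales its gradient and $\rho_1^+$ alike. By \eqref{eq:G}, $\frac12\nabla^2G=I+\beta C+\mu\mu^\top\succeq I$. By \eqref{eq:budget},
\[
\lambda_{\max}(C)\le2+\tfrac12\tr h(C-I)\le2+4L-2\|\mu\|^2 .
\]
So the condition number is at most $3+4L$.

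For the example, note that $L>128$ and $\beta\ge1/2$. Let $u$ and $v$ be unit vectors with equal entries on disjoint sets of sizes $k_*$ and $k$. Let $e$ be a coordinate vector outside both sets. Put $\mu=3u+v$. In the basis $(u,v,e)$ let
\[
C=\frac1\beta\begin{pmatrix}2&1\\1&2\end{pmatrix}\oplus\frac L4,
\]
and let $C=I$ on the orthogonal complement. On the span of $u,v,e$, let $x_+$ be the image of the uniform law on $[-\sqrt3,\sqrt3]^3$ under $z\mapsto\mu+C^{1/2}z$. On the complement let it be an independent standard Gaussian. As in the previous proof, its log-density with respect to $\N(0,I)$ is at most $10+36+3L/8\le L$.

The matrix $\frac12\nabla^2G$ has an entry at least $L/8$ at $e$, and eigenvalue $1+\beta\le2$ on the complement. So the condition number is at least $L/16$, and $\gamma\le8/L$. Since $Qu=\mu$, the minimizer is $w_*=u/4$, with $G(w_*)=1/4$. At $w_0=v/4$ we have $G(w_0)=3/4$ and $\nabla G(w_0)=-4u$. A gradient step leaves the $k$ entries $1/(4\sqrt k)$ of $w_0$ unchanged. It creates new entries of size at most $32/(L\sqrt{k_*})<1/(4\sqrt k)$, which $\mathcal H_k$ removes.
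\end{proof}

\subsection{Proof of Proposition~\ref{prop:sample}}

\begin{proof}
In either class $\Pr(|x_i|>s)\le2e^{-s^2/(2\chi)}/r$, so all fourth moments are $O(\chi^2L^2)$. By Chebyshev's inequality, polynomially many examples from a class estimate all of its first and second moments to any prescribed inverse-polynomial accuracy, with probability $0.995$.

For (a), let $\hat G$ be \eqref{eq:G} with the empirical $\mu$ and $C$. For (b), let $\hat G=r+(1-r)\hat F$, where $\hat F$ is the empirical objective; both classes have at least $n_0$ examples with high probability. In each case the coefficients of $\hat G$ are polynomials of degree at most two in the empirical moments. As $G(w)\ge\|w\|^2$, a suitable $n_0$ ensures that
\[
|\hat G(w)-G(w)|\le\frac\eps{20}(1+\|w\|^2)\le\frac\eps{20}(1+G(w))\qquad\text{for all }w.
\]
Suppose that $\hat G(w)$ exceeds its $k_*$-sparse minimum by at most $(1-r)\eps$. Since $G_*\le1$, the display gives first $G(w)\le3$, and then $G(w)\le G_*+(1-r)\eps+6\eps/20$. So $w$ has error at most $2\eps$ in $F$.

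For (a), $h$ is $2$-Lipschitz. By Weyl's inequality and \eqref{eq:budget}, the empirical covariance satisfies \eqref{eq:weak} for a suitable $n_0$. Both algorithms therefore apply to $\hat G$.

For (b), the reduction generates the data set by Lemma~\ref{lem:embed}, and the gap \eqref{eq:gap} tolerates error $2\eps$. The reduction errs only on satisfiable formulas, so repetition restores its success probability. If $r\le1/4$, then $L\le4\Lambda(r)\le8\eps_0^2j\le cj\log2$. Hence $1/r\le4\cdot2^{cj}$ in all cases. The total time is $2^{2cBM}M^{O(1)}=O(2^{c_0M})$, again contrary to Assumption~\ref{ass:eth}.
\end{proof}

\end{document}
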